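\documentclass[final]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\ep}{\epsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tu}{\tilde u}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\dd}{\,\mathrm d}

\begin{document}
\begin{frontmatter}

\title{Finite-time blow-up in two-dimensional two-phase flow and fluid-structure interaction with stationary interfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Error estimates for deep neural network (DNN) solvers of dynamic two-phase problems with a stationary interface assume that a classical solution exists on the whole time interval. We prove that this can fail in two dimensions, with smooth initial velocity, no external force and no-slip walls. For two fluids of equal viscosity and any two distinct densities, we construct an interface in the disc and a vortex for which the two-phase Navier-Stokes equations blow up in finite time at the center. The interface consists of finitely many nearly radial curves that meet there. For density ratios of at least $500$ the curves can be straight. The condition on the densities is sharp, and the same data give a global solution when the interface moves with the fluid. The proof reduces the equations, uniformly over all length scales, to a scalar parabolic equation for the circulation, which for straight interfaces is of Keller-Segel type. We also prove blow-up for the fluid-structure interaction (FSI) model with a smooth stationary interface, in two and three dimensions and for all material parameters. Positive lower bounds for the least-squares loss of the DNN/meshfree method follow.
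\end{abstract}

\end{frontmatter}

\section{Introduction}
Flows of two fluids, and flows in contact with an elastic body, are described by equations that are coupled across an interface. Tracking the interface is expensive, so a common simplification holds it fixed and imposes continuity of velocity and traction on it. Zhu, Hu and Sun~\cite{ZHS} developed a DNN/meshfree method for two such models, the two-phase Navier-Stokes equations and the Navier-Stokes/elasticity system. As in the single-phase theory~\cite{MM,DJM}, they bound the error in terms of the loss, assuming a classical solution on $[0,T]$. Later analyses treat moving interfaces~\cite{Zhai} and a linear heat-wave system~\cite{GRV}.

In two dimensions one expects the solution to exist for all time. This is classical for a single fluid. It remains true for two fluids of equal viscosity and different densities when the interface is transported by the flow, however rough that interface is~\cite{PZZ,DM}. The known singularities of related viscous models are of other kinds, such as the self-intersection of a free surface~\cite{splash} or the blow-up of an averaged equation in three dimensions~\cite{Tao}.

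A stationary interface, however, can be crossed by the fluid, and this leaves a cubic term in the energy balance. In the FSI model of Lions~\cite{Lions,BGLT} a correction to the traction condition cancels the term. The same term is the obstacle to a large-data theory for do-nothing boundary conditions~\cite{HRT}. There, Lanzend\"orfer and Hron~\cite{LH} found radial flows between two open boundaries that blow up. We know of no earlier result that decides whether the term can produce a singularity in a closed container, for either model of~\cite{ZHS}.

Here we show that it can. Our main result, Theorem~\ref{thm:all}, gives finite-time blow-up of the unforced two-phase Navier-Stokes equations in a disc with no-slip boundary, for equal viscosities and \emph{every} pair of distinct densities. Thus, for equal viscosities, the model is globally well posed for all interfaces if and only if the densities are equal. Theorem~\ref{thm:straight} shows that straight interfaces suffice when the density ratio is at least $500$, a range that contains the ratio $1000$ used in~\cite{ZHS}. In both theorems the singularity forms at a point where the arcs of the interface meet. It is a nonlinear effect: the linear problem has full $H^2$ regularity at that point. Theorem~\ref{thm:fsi} gives blow-up for the FSI model with a smooth interface. Its proof is much simpler and adapts the radial flows of~\cite{LH}.

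The mechanism for two fluids is as follows. Divide the disc into many thin sectors that are alternately light and heavy, and let a vortex turn through them. The centrifugal force drives a weak current outward in the heavy sectors and inward in the light ones. Where the current changes sector it exerts a torque on the vortex. For straight sectors, the circulation then obeys an equation of the same form as the cumulative mass in the radial Keller-Segel system~\cite{JL}, and the vortex collapses. The main task is to justify this reduction on infinitely many scales with a fixed, finite number of sectors. We do so with a weighted estimate in which the equation is tested with a convective derivative, a device due to Hoff~\cite{Hoff}. The last step for straight sectors is a localized moment argument in the manner of Nagai~\cite{Nagai}.

Section~\ref{sec:model} describes the models and the interfaces, and Section~\ref{sec:reduction} introduces the equation for the circulation. Section~\ref{sec:analysis} justifies it in a general framework and then proves the three blow-up theorems. Section~\ref{sec:dnn} returns to the DNN/meshfree method, and Section~\ref{sec:conclusions} lists what remains open.

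\section{Model description}\label{sec:model}
\subsection{Models of interface problems}
Let a stationary interface $\Gamma$ divide a bounded domain $\Omega$ into open sets $\Omega_1$ and $\Omega_2$, and let $n$ be the unit normal pointing into $\Omega_2$. With homogeneous interface and boundary data, the two-phase flow problem of~\cite{ZHS} is
\begin{equation}\label{twophase}
\left\{\begin{array}{ll}
\rho_i(\partial_tv_i+v_i\cdot\nabla v_i)-\nabla\cdot\sigma_i=f,\quad\nabla\cdot v_i=0&\text{in }\Omega_i,\ i=1,2,\\
v_1=v_2,\quad\sigma_1n=\sigma_2n&\text{on }\Gamma,\\
v_i=0&\text{on }\partial\Omega_i\setminus\Gamma,
\end{array}\right.
\end{equation}
where $\sigma_i=-p_iI+\mu_i(\nabla v_i+\nabla v_i^T)$. The FSI problem, with fluid region $\Omega_f$ and structure $\Omega_s$, is
\begin{equation}\label{fsi}
\left\{\begin{array}{ll}
\rho_f(\partial_tv_f+v_f\cdot\nabla v_f)=\nabla\cdot\sigma_f,\quad\nabla\cdot v_f=0&\text{in }\Omega_f,\\
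\rho_s\partial_t^2u_s=\nabla\cdot\sigma_s&\text{in }\Omega_s,\\
v_f=\partial_tu_s,\quad\sigma_fn=\sigma_sn&\text{on }\Gamma,
\end{array}\right.
\end{equation}
with zero Dirichlet data on $\partial\Omega$ and $\sigma_s=\mu_s(\nabla u_s+\nabla u_s^T)+\lambda_s(\nabla\cdot u_s)I$. All material constants are positive.

In~\eqref{twophase} we take $\Omega$ to be the unit disc, $\mu_1=\mu_2$ and $\rho_1<\rho_2$. After division by the viscosity we may assume $\mu_i=1$. With $\rho=\rho_i$ in $\Omega_i$, the problem becomes
\begin{equation}\label{NS}
\rho(\partial_tv+v\cdot\nabla v)-\Delta v+\nabla p=f,\quad\nabla\cdot v=0\quad\text{in }\Omega,\qquad v|_{\partial\Omega}=0,\quad v(0)=v^0.
\end{equation}
A \emph{strong solution} on $[0,T]$ is one with
\[
v\in H^1(0,T;L^2)\cap L^2(0,T;H^2\cap H_0^1),\qquad p\in L^2(0,T;H^1).
\]
A solution of~\eqref{twophase} with $v_i\in W^{2,\infty}$ and $p_i\in W^{1,\infty}$ in space-time is strong. Indeed, at almost every time it is a weak solution of a Stokes problem in $\Omega$ with right-hand side in $L^2$.

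The local theory is standard. Testing with $\partial_tv$ and using Stokes regularity solves the linear problem in the strong class. The convective term is bounded in $L^2(0,T;L^2)$ by $CT^{1/4}\|v\|^2_{L^\infty H^1\cap L^2H^2}$. Hence each solenoidal $v^0\in H_0^1$ and each $f\in L^2(\Omega\times(0,\infty))$ give a unique strong solution on a maximal interval $[0,T_*)$. Writing $\|\cdot\|$ for the $L^2$ norm, Ladyzhenskaya's inequality gives
\begin{equation}\label{criterion}
\begin{aligned}
\frac{\mathrm d}{\mathrm dt}\|\sqrt\rho\,v\|^2&\le C\|v\|\big(\|\nabla v\|^2+\|f\|\big),\\
\frac{\mathrm d}{\mathrm dt}\|\nabla v\|^2+c\big(\|\partial_tv\|^2+\|\nabla^2v\|^2\big)&\le C\|v\|^2\|\nabla v\|^4+C\|f\|^2,
\end{aligned}
\end{equation}
with constants independent of $\Gamma$. By Gr\"onwall's inequality,
\begin{equation}\label{diss}
T_*<\infty\quad\Longrightarrow\quad\int_0^{T_*}\|\nabla v\|^2\dd t=\infty .
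\end{equation}

\subsection{Examples of interfaces}\label{sec:examples}
Let $N$ be a large integer and $\ep=2\pi/N$. In polar coordinates put $s=\log r$ and $y=\theta/\ep$, and set
\begin{equation}\label{sectors}
\Omega_1=\big\{0<r<1:\ \operatorname{dist}(y-b(s),\mathbb Z)<\phi(s)/2\big\},\qquad\Omega_2=\Omega\setminus\overline{\Omega_1}.
\end{equation}
The functions $b$ and $\phi$ do not depend on $N$, and $0<\phi<1$. We consider two cases, distinguished by an index $\iota$.
\begin{itemize}
\item Example 1 ($\iota=0$): $b=0$ and $\phi$ is constant. The interface consists of $2N$ radii.
\item Example 2 ($\iota=1$): $b$ and $\phi$ are smooth and have a common period. The interface consists of $2N$ curves of finite length from the center to $\partial\Omega$. They are smooth for $r>0$ and satisfy $|r\,\mathrm d\theta/\mathrm dr|\le C/N$.
\end{itemize}
A field is \emph{symmetric} if it is invariant under rotation through the angle $\ep$. Given $G_0\in C_c^\infty(-\infty,0)$, we call the data \emph{admissible} if
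\begin{equation}\label{data}
v^0=\frac{G_0(\log r)}{\ep r}\,e_\theta+v^1,\qquad\|v^1\|_{H^1}\le1,\qquad\|f\|_{L^2(\Omega\times(0,\infty))}\le1,
\end{equation}
where $v^1\in H_0^1$ is solenoidal and $v^1,f$ are symmetric. The principal case is $v^1=0$, $f=0$, an unforced smooth vortex with compact support. By uniqueness, the solution is symmetric.

\section{Reduction to an equation for the circulation}\label{sec:reduction}
\subsection{The logarithmic polar formulation}
Put $\xi=s/\ep$, $h=\ep r$, $U=h(v_r,v_\theta)$ and $P=h^2p$. These are functions of $t$ and of $(\xi,y)\in\cC=(-\infty,0)\times\mathbb T$, where $\mathbb T=\mathbb R/\mathbb Z$. For fields on $\cC$, the operators $\nabla$ and $\Delta$ refer to $(\xi,y)$, and $f$ means $(f_r,f_\theta)$. Since $\partial_r=h^{-1}\partial_\xi$, $r^{-1}\partial_\theta=h^{-1}\partial_y$ and $h_\xi=\ep h$, equation~\eqref{NS} becomes
\begin{equation}\label{cyl}
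\rho\big(h^2U_t+U\cdot\nabla U-\ep|U|^2e_1\big)+\nabla P-2\ep Pe_1=\Delta U-2\ep(\partial_\xi U_2-\partial_yU_1)e_2+h^3f,
\end{equation}
with $\nabla\cdot U=0$, and $U=0$ at $\xi=0$. On compact subintervals of $[0,T_*)$ we have $U\in C_tH^1(\cC)\cap L_t^2H^2(\cC)$, $U_t\in L_t^2L^2(\cC)$ and $P\in L_t^2H^1(\cC)$.

Let $\av\cdot$ denote the mean in $y$. Then $\av{U_1}=0$, and
\[
G(s,t):=\av{U_2}
\]
is the circulation of $v$ on the circle of radius $r$, divided by $N$. It is continuous and vanishes at $s=0$. It also tends to zero as $s\to-\infty$, uniformly on compact subintervals of $[0,T_*)$.

\subsection{The cell problem}
Let $\varrho(y)$ equal $\rho_1$ for $|y|<\phi/2$ and $\rho_2$ on the rest of $\mathbb T$. In Example 1, for constant $G$, the field $U=(\ep\cW(y),G)$ with $P=2\ep^2\cW+\text{const}$ solves the unforced equation~\eqref{cyl} provided that
\begin{equation}\label{cell}
\cW_{yy}-\varrho\,(G\cW_y-G^2)+\ep^2(4\cW+\varrho\cW^2)=\text{const},\qquad\av\cW=0.
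\end{equation}
These are two-phase versions of Hamel's homogeneous flows~\cite{Hamel}.

For $\ep=0$, the function $z=G-\cW_y$ solves $z_y-G\varrho z=\text{const}$. The periodic solutions of this equation are the multiples of the positive function
\[
\zeta(y)=\int_y^{y+1}\exp\Big(-G\int_y^{y'}\varrho\Big)\dd y'.
\]
Hence~\eqref{cell} has a unique solution $\cW^0(\phi,G,y)$, given by $\cW^0_y=G(1-\zeta/\av\zeta)$. It equals $G^2$ times a function that is smooth in $(\phi,G,y)$ up to each side of $y=\pm\phi/2$. Both $\cW^0$ and $\cW^0_y$ are continuous across these points. Differentiating the continuity relation shows that $\cW^0_\phi$ and $\cW^0_G$ are continuous too. Thus $\cW^0$ is locally $C^{1,1}$ in all its variables.

The operator $(\cW,c)\mapsto\cW_{yy}-\varrho G\cW_y-c$, from mean-free $W^{2,\infty}(\mathbb T)\times\mathbb R$ to $L^\infty(\mathbb T)$, has index zero. It is injective because $\zeta>0$. For fixed $\phi$, bounded $G$ and small $\ep$, the implicit function theorem therefore gives a solution $\cW^\ep(G,\cdot)\in W^{2,\infty}(\mathbb T)$ of~\eqref{cell}. It depends smoothly on $(\ep,G)$ and vanishes for $G=0$.

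We need the two averages
\[
j(\phi,G)=\av{\varrho\cW^0},\qquad H(\phi,G)=G\av{\varrho\cW^0_y}.
\]
They are smooth, and they are even in $G$ because of the symmetry $(G,y)\mapsto(-G,-y)$. To compute them for $G>0$, set $\phi_1=\phi$, $\phi_2=1-\phi$ and
\begin{gather*}
\bar\rho=\phi_1\rho_1+\phi_2\rho_2,\qquad\hat\rho=\phi_1\rho_2+\phi_2\rho_1,\qquad a=\phi_1\phi_2(\rho_2-\rho_1),\qquad\tau_i=G\rho_i\phi_i,\\
\ell(\tau)=\frac{\coth(\tau/2)}{2\tau}-\frac1{\tau^2},\qquad\ell_i=\ell(\tau_i),\qquad L=\tau_1\ell_1+\tau_2\ell_2 .
\end{gather*}
We have $0<\ell\le\ell(0+)=\frac1{12}$ and $\frac12-\frac1\tau\le\tau\ell(\tau)\le\frac12$.

On the interval occupied by phase $i$, $z=c/\rho_i+A_ie^{G\rho_iy}$. Denote its increments over the two intervals by $J_1=-J$ and $J_2=J$. Integration gives the following facts about interval $i$. The mean of $z$ is $\bar z_i=c/\rho_i+J_i/\tau_i$, and it equals the average of the endpoint values of $z$ minus $J_i\tau_i\ell_i$. The mean of $\cW^0$ equals the average of its endpoint values plus $J_i\phi_i\ell_i$. The two intervals have the same endpoints and $\av z=G$, so $\bar z_1=G+\phi_2JL$ and $\bar z_2=G-\phi_1JL$. Eliminating $c$ gives $J=aG^2/(1+G\phi_1\phi_2\hat\rho L)$. Consequently
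\begin{equation}\label{jH}
j=\frac{a^2G^2(\phi_1\ell_1+\phi_2\ell_2)}{1+G\phi_1\phi_2\hat\rho L},\qquad H=\frac{a^2G^3L}{1+G\phi_1\phi_2\hat\rho L}.
\end{equation}

\subsection{The reduced equation}
Define
\[
W(s,G,y)=\begin{cases}\cW^\ep(G,y)&\text{in Example 1},\\ \cW^0(\phi(s),G,y-b(s))&\text{in Example 2}.\end{cases}
\]
We shall prove that $U$ stays close to $(\ep W,G)$ and that $G$ approximately solves
\begin{equation}\label{reduced}
\cN[G]:=G_{ss}+(k(s,G)-2)G_s+S(s,G)-\bar\rho(s)\,e^{2s}G_t=0,
\end{equation}
where
\begin{equation}\label{kS}
k=Gj_G-j,\qquad S=-b'H+\phi'G\av{\varrho\cW^0_\phi},
\end{equation}
evaluated at $\phi=\phi(s)$. In Example 1 the equation reads $\bar\rho e^{2s}G_t=(G_s+K(G))_s$, with the odd function
\begin{equation}\label{K}
K(G)=Gj(G)-2\int_0^Gj(G')\dd G'-2G .
\end{equation}
The radial Keller-Segel system corresponds to $K(G)=G^2/2-2G$.

\section{Blow-up analysis}\label{sec:analysis}
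We first prove estimates for both examples that are uniform in $\ep$ and in the distance to the center. We then apply them to each example, and finally turn to the FSI problem.

\subsection{General framework}\label{sec:framework}
Fix $M>0$. In this subsection the data are admissible, $t_1<T_*$, and
\begin{equation}\label{bounded}
|G|\le M\quad\text{on }(-\infty,0]\times[0,t_1].
\end{equation}
Constants may depend on $\rho_i$, $b$, $\phi$, $M$ and $G_0$, but not on $\ep$, $t_1$, $v^1$, $f$ or the point $s_0$ below. The parameter $\ep$ is small in terms of the same quantities.

We evaluate $W$ at $G=G(s,t)$. The symbols $W_s$ and $W_G$ denote partial derivatives, while $\partial_s[W]=W_s+W_GG_s$ and $\partial_\xi[W]=\ep\,\partial_s[W]$. Set
\[
u=U-\ep We_1,\qquad\tu=u-Ge_2,\qquad q=P-\av P-2\ep^2W,\qquad\dot u=h^2u_t+Gu_y .
\]
Then $\av\tu=0$, $\av q=0$, and $u=0$ at $\xi=0$. Define
\[
\cE(s,t)=\ep^{-2}\av{|\nabla u|^2},\qquad\cD(s,t)=\ep^{-4}\av{|\nabla^2u|^2+|h^2u_t|^2}.
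\]
Jensen's inequality and Poincar\'e's inequality in $y$ give
\begin{equation}\label{poincare}
G_s^2\le\cE\le G_s^2+C\ep^2\cD,\qquad G_{ss}^2+r^4G_t^2\le\cD,\qquad\sup_y|\tu|^2+\av{|\nabla\tu|^2}\le C\ep^4\cD .
\end{equation}
For $s_0\le0$ and $r_0=e^{s_0}$ we use the weights
\begin{equation}\label{weights}
\eta=\cosh^{-2}(s-s_0)\qquad\text{or, only if }\iota=0,\qquad\eta=(1+r^2/r_0^2)^{-1}.
\end{equation}
Both satisfy $|\eta_s|+|\eta_{ss}|\le C\eta$, $\eta r^2\le4r_0^2$ and $\eta^2r^2\le16r_0^2e^{-2|s-s_0|}$. Integrals in $s$ are restricted to $s<0$. A \emph{cell} is a set $Q=(\xi_0-1,\xi_0)\times\mathbb T$ with $\xi_0\le0$.

\begin{lemma}\label{lem:energy}
There is $\delta>0$ such that, on any subinterval of $[0,t_1]$ on which
\begin{equation}\label{small}
\sup_Q\|\nabla u\|_{L^2(Q)}\le\delta,
\end{equation}
we have
\begin{equation}\label{key}
\frac{\mathrm d}{\mathrm dt}\int\eta^2r^2\cE\dd s+c\int\eta^2\cD\dd s\le C\int\eta^2(G_s^2+\iota)\dd s+Cr_0^4\|f\|^2_{L^2(\Omega)}.
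\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the equation for $u$.} Substitution in~\eqref{cyl} gives
\begin{equation}\label{ueq}
\rho\dot u-\Delta u+\nabla q+\lambda e_1=F+h^3f,\qquad\nabla\cdot u=-\ep\,\partial_\xi[W],
\end{equation}
where $\lambda$ is independent of $y$ and
\begin{align*}
F={}&-\rho(\tu+\ep We_1)\cdot\nabla u-2\ep(\partial_\xi u_2-\partial_yu_1)e_2\\
&-\ep\rho\big(W_Gh^2G_t+(\tu_1+\ep W)\partial_\xi[W]+\tu_2W_y-2G\tu_2-2\ep W\tu_1-|\tu|^2\big)e_1\\
&+\ep\big(2q+\partial_\xi^2[W]-2\ep\,\partial_\xi[W]+\iota\ep^2(4W+\rho W^2)\big)e_1 .
\end{align*}
The terms that make up~\eqref{cell}, and those containing $\av P$, have been absorbed in $\lambda$. Write $\|g\|_\eta=\|\eta g\|_{L^2(\cC)}$ and
\[
X=\|\nabla^2u\|_\eta+\|\nabla q\|_\eta+\|h^2u_t\|_\eta,\qquad Y=\ep\|G_\xi\|_\eta+\ep^2\|\iota\|_\eta+\|h^3f\|_\eta .
\]
These are square integrable in time. When $\iota=0$ this uses $\cW^\ep(0,\cdot)=0$.

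On each cell $\eta$ is comparable to a constant, and
\begin{gather*}
\|\tu\|_{L^\infty(Q)}+\|\nabla\tu\|_{L^4(Q)}\le C\|\nabla^2u\|_{L^2(Q)},\qquad\|q\|_{L^4(Q)}\le C\|\nabla q\|_{L^2(Q)},\\
\|\tu\|_{H^1(Q)}+\|G_\xi\|_{L^2(Q)}\le C\delta,\qquad\|G_\xi^2\|_{L^2(Q)}\le C\delta\|G_\xi\|_{H^1(Q)} .
\end{gather*}
The derivatives of $W$ up to order two are bounded. Summing over cells, we obtain
\begin{equation}\label{Fbound}
\|F\|_\eta+\|\nabla\cdot u\|_\eta+\|\nabla(\nabla\cdot u)\|_\eta\le C(\ep+\delta)X+CY,
\end{equation}
and
\begin{equation}\label{cubic}
\int_\cC\eta^2(\ep+|G_\xi|)\big(|\nabla\tu|^2+q^2\big)\le C(\ep+\delta)X^2 .
\end{equation}

\emph{Step 2: an elliptic estimate.} If $w\in H^2\cap H_0^1(\cC)$ and $\pi\in H^1(\cC)$ have zero mean in $y$, then
\[
\|w\|_{H^2}+\|\pi\|_{H^1}\le C\big(\|\nabla\pi-\Delta w\|_{L^2}+\|\nabla\cdot w\|_{H^1}\big).
\]
Indeed, Ne\v cas' inequality on each cell gives $\|\pi\|\le C(\|\nabla w\|+\|\nabla\pi-\Delta w\|)$. Testing with $w$ then bounds $\|w\|_{H^1}+\|\pi\|$. It remains to sum the local interior and boundary estimates for the Stokes system~\cite[Chapter IV]{Galdi} over the cells.

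Apply this estimate to $(\eta\tu,\eta q)$, using the mean-free part of~\eqref{ueq}. The commutators with $\eta$ are bounded by $C\ep X$. The mean part gives $G_{\xi\xi}=\av{\rho\dot u_2-F_2-h^3f_\theta}$. Moreover $h^2u_t=\dot u-G\tu_y$. By~\eqref{Fbound}, for small $\ep$ and $\delta$,
\begin{equation}\label{elliptic}
X\le C(\|\dot u\|_\eta+Y).
\end{equation}

\emph{Step 3: testing with $\eta^2\dot u$.} The term $\lambda e_1$ drops out because $\av{\dot u_1}=0$. Since $\dot u$ vanishes at $\xi=0$,
\[
-\int_\cC\eta^2\Delta u\cdot\dot u=\frac12\frac{\mathrm d}{\mathrm dt}\|h\nabla u\|_\eta^2+\int_\cC(\eta^2h^2)_\xi\,u_\xi\cdot u_t+\int_\cC(\eta^2G)_\xi\,\tu_\xi\cdot\tu_y .
\]
The time derivative is justified by mollification in $t$. In the last integral we used $\av{u_y}=0$ to remove the mean part of $u_\xi$. For the pressure we use $u_t=U_t-\ep W_GG_te_1$ and $\nabla\cdot U_t=0$, and find
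\begin{align*}
\int_\cC\eta^2\nabla q\cdot\dot u={}&-\int_\cC(\eta^2h^2)_\xi\,q\,\partial_tU_1-\ep\int_\cC\eta^2q_\xi W_Gh^2G_t\\
&-\int_\cC(\eta^2G)_\xi\,q\,\partial_y\tu_1-\int_\cC\eta^2Gq\,\partial_y(\nabla\cdot u).
\end{align*}
We have $|(\eta^2h^2)_\xi|\le C\ep\eta^2h^2$, $\ep\|\nabla u\|_\eta\le C\ep X+Y$ and $\|\partial_y(\nabla\cdot u)\|_\eta\le CY$. With~\eqref{cubic}, these bound each of the six error integrals by $C(\ep+\delta)X^2+CXY$. Hence
\[
\frac12\frac{\mathrm d}{\mathrm dt}\|h\nabla u\|_\eta^2+\rho_1\|\dot u\|_\eta^2\le C(\ep+\delta)X^2+CXY .
\]
For small $\ep$ and $\delta$, \eqref{elliptic} turns this into $\frac{\mathrm d}{\mathrm dt}\|h\nabla u\|_\eta^2+cX^2\le CY^2$. Multiply by $\ep^{-3}$ and use $\mathrm d\xi=\mathrm ds/\ep$. The force contributes $\ep^2\int\eta^2r^6\av{|f|^2}\dd s\le Cr_0^4\|f\|_{L^2(\Omega)}^2$, and~\eqref{key} follows.
\end{proof}

The next lemma shows that the bound on the circulation implies~\eqref{small}.

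\begin{lemma}\label{lem:local}
Condition~\eqref{small} holds on $[0,t_1]$. For $s_0\le0$ and $0\le t'\le t''\le t_1$,
\begin{equation}\label{local}
\sup_{t\le t_1}\int_{|s-s_0|<1}\cE\dd s\le C,\qquad\int_{t'}^{t''}\!\!\int_{|s-s_0|<1}\cD\dd s\dd t\le C(r_0^2+t''-t').
\end{equation}
If also $|s-s_0|\le1$ and $t''-t'\le r_0^2$, then
\begin{equation}\label{holder}
|G(s,t'')-G(s_0,t')|\le C|s-s_0|^{1/2}+C\big((t''-t')/r_0^2\big)^{1/4}.
\end{equation}
\end{lemma}

\begin{proof}
Use the first weight in~\eqref{weights} and put $E(t;s_0)=r_0^{-2}\int\eta^2r^2\cE\dd s$. The field $v^1$ contributes $O(\ep^2)$ to $\int\ep^{-2}\av{|\nabla(U-G_0e_2)|^2}\dd s$ at $t=0$. Hence $E(0;s_0)\le C$. Likewise $\|G(\cdot,0)-G_0\|_{H^1}\le C\ep$, so
\begin{equation}\label{initial}
\|G(\cdot,0)-G_0\|_{L^\infty}\le C\ep .
\end{equation}
Since $\sup_Q\|\nabla u\|^2_{L^2(Q)}\le C\ep\sup_{s_0}E$, condition~\eqref{small} holds strictly at $t=0$.

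Suppose that it holds on $[0,t_2]$. Then $A=\sup\{E(t;s_0):t\le t_2,\ s_0\le0\}$ is finite. Integration by parts and~\eqref{bounded} give, for every $\gamma>0$,
\[
\int\eta^2G_s^2\dd s\le\gamma\int\eta^2G_{ss}^2\dd s+C_\gamma .
\]
Thus~\eqref{key} and~\eqref{poincare} imply
\begin{equation}\label{Eineq}
r_0^2E'+c\int\eta^2(\cD+\cE)\dd s\le C+Cr_0^4\|f\|^2 .
\end{equation}
Splitting the integral that defines $E$ at $s=s_0+l$, with $l\ge1$, gives
\[
E\le e^{2l}\int\eta^2\cE\dd s+Ce^{-2l}A .
\]
Insert this in~\eqref{Eineq} and apply Gr\"onwall's inequality. The result is $A\le Ce^{2l}+Ce^{-2l}A$, with $C$ independent of $l$. A large $l$ gives $A\le C$. The left side of~\eqref{small} is then at most $C\sqrt\ep<\delta$, and by continuity we may take $t_2=t_1$.

Integrating~\eqref{Eineq} completes the proof of~\eqref{local}. To obtain~\eqref{holder}, compare $G$ with its average over an $s$-interval of length $((t''-t')/r_0^2)^{1/2}$ and use the bounds on $G_s$ and $G_t$ in~\eqref{poincare} and~\eqref{local}.
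\end{proof}

We now derive the exact equation for the circulation. Put $m=\av{\rho U_2}/\bar\rho$ and $w=\tu_1/\ep$, so that $U_1/\ep=W+w$. Average the second component of~\eqref{cyl}, use $\partial_yU_2=-\partial_\xi U_1$, and divide by $\ep^2$:
\[
\bar\rho r^2m_t=G_{ss}-2G_s+\big\langle\rho\big(U_2\,\partial_s[W+w]-(W+w)\,\partial_sU_2\big)\big\rangle+\ep r^3\av{f_\theta}.
\]
With $Z=U_2w-W\tu_2$, the expression multiplying $\rho$ equals
\[
G\,\partial_s[W]-WG_s+\partial_sZ+2\tu_2\,\partial_s[W]-2w\,\partial_sU_2 .
\]
Also $\av{\rho\,\partial_sZ}=\partial_s\av{\rho Z}+O(\iota\sup_y|Z|)$. By~\eqref{small} and the trace inequality, $\av{U_2^2}\le C$. By~\eqref{poincare}, $\sup_y|w|\le C\ep\sqrt\cD$ and $\av{|\partial_s\tu_2|^2}\le C\ep^2\cD$. We conclude that
\begin{equation}\label{mean}
\bar\rho r^2m_t=G_{ss}+(k_\ep-2)G_s+S+\partial_sR_1+R_2+\ep r^3\av{f_\theta},
\end{equation}
where $k_\ep=\av{\rho(GW_G-W)}$ tends to $k$ uniformly, $R_1=\av{\rho Z}$, and
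\begin{equation}\label{remainders}
|m|\le C,\qquad|m-G|+|R_1|\le C\ep\sqrt\cD,\qquad|R_2|\le C\ep(\cD+G_s^2+\iota).
\end{equation}

In Example 1 the bound on $R_2$ is purely quadratic, and~\eqref{key} has no constant term. This is why we used the exact solution $\cW^\ep$ there. It allows the errors to be summed over all scales.

\begin{lemma}\label{lem:center}
In Example 1, for $s_0\le0$ and $0\le t'\le t''\le t_1$,
\begin{equation}\label{center}
\int_{t'}^{t''}\!\!\int_{-\infty}^{s_0}(\cD+G_s^2)\dd s\dd t\le C(r_0^2+t''-t').
\end{equation}
\end{lemma}

\begin{proof}
Take the second weight in~\eqref{weights}, for which $\int(|\eta_s|+\eta_s^2)\dd s\le C$, and test~\eqref{mean} with $\eta^2m$. Here $S=0$, $m=0$ at $s=0$, and $|m_s-G_s|\le C\ep\sqrt\cD$. By~\eqref{remainders},
\[
-\int(G_s+R_1)(\eta^2m)_s\dd s+\int\eta^2mR_2\dd s\le-\frac34\int\eta^2G_s^2\dd s+C\ep\int\eta^2\cD\dd s+C .
\]
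In the drift term we replace $m$ by $G$, at the cost of $C\ep\int\eta^2(\cD+G_s^2)\dd s$. What remains is $\int\eta^2\partial_s\Psi(G)\dd s$, where $\Psi'(G)=G(k_\ep(G)-2)$ and $\Psi(0)=0$. An integration by parts bounds this by $C$. The force contributes at most $Cr_0^2\|f\|$. Therefore
\[
\frac{\bar\rho}2\frac{\mathrm d}{\mathrm dt}\int\eta^2r^2m^2\dd s+\frac12\int\eta^2G_s^2\dd s\le C\ep\int\eta^2\cD\dd s+C+Cr_0^4\|f\|^2 .
\]
Add a small fixed multiple of~\eqref{key}. For small $\ep$, the integrals on the right are absorbed on the left. Now integrate in time and use $\int\eta^2r^2(m^2+\cE)\dd s\le Cr_0^2$, which follows from~\eqref{local}.
\end{proof}

These estimates give the reduced equation at every scale.

\begin{thm}\label{thm:limit}
Let $\ep_n\to0$, and let $G_n$ come from admissible data and satisfy~\eqref{bounded} on $[0,t_n]$. Let $s_n\le0$ and $r_n=e^{s_n}$, and suppose that $\inf_nt_n/r_n^2>0$. Along a subsequence, $-s_n\to s_\infty\in[0,\infty]$, $t_n/r_n^2\to t_\infty\in(0,\infty]$, and
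\[
G_n(s_n+s,\ t_n+r_n^2t)\to G_\infty(s,t)
\]
locally uniformly on $(-\infty,s_\infty)\times(-t_\infty,0]$. The limit is a smooth solution of~\eqref{reduced}, with $b$ and $\phi$ replaced by the limits of their translates by $s_n$. In Example 1, moreover,
\begin{equation}\label{flux}
\frac{\mathrm d}{\mathrm dt}\int_{-\infty}^{s_\infty}\bar\rho e^{2s}G_\infty\chi\dd s=-\int_{-\infty}^{s_\infty}\big(\partial_sG_\infty+K(G_\infty)\big)\chi_s\dd s
\end{equation}
for every smooth $\chi(s)$ that equals $1$ near $-\infty$ and $0$ near $s_\infty$.
\end{thm}

\begin{proof}
Locally uniform convergence follows from~\eqref{holder}. By~\eqref{local}, the rescaled $G_s$, $G_{ss}$ and $G_t$ converge weakly in $L^2_{\rm loc}$. By~\eqref{local} and~\eqref{remainders}, the rescaled $m-G$, $R_1$, $R_2$ and $\ep r^3\av{f_\theta}$ tend to zero in $L^1_{\rm loc}$. So~\eqref{mean} converges to~\eqref{reduced}. Interior parabolic regularity~\cite{Lieberman} makes $G_\infty$ smooth up to $t=0$.

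In Example 1, test~\eqref{mean} with $\chi(s-s_n)$ times a test function of the rescaled time. There is no boundary term at $s=-\infty$, because $G$, $G_s$ and $R_1$ are square integrable. By~\eqref{center} and~\eqref{remainders}, the contributions of $m-G$, $R_1$ and $R_2$ over the entire half-line are $O(\ep_n)$ in the rescaled variables. So is that of the force. This gives~\eqref{flux}.
\end{proof}

\subsection{Blow-up for the two interface problems}
\subsubsection{Example 1: Two-phase flow with a straight interface}
We first find $M$ with $K(M)>0$. Let $\kappa=\rho_2/\rho_1\ge500$, and choose
\[
\phi=\frac1{\kappa+1},\qquad M=\frac1{\rho_1\phi}.
\]
With $\tau=G/M$ we have $\tau_1=\tau$ and $\tau_2=\kappa^2\tau$, and~\eqref{jH} becomes
\[
j=\frac{(\kappa-1)^2}{\kappa+1}\cdot\frac{\tau^2\big(\ell(\tau)+\kappa\ell(\kappa^2\tau)\big)}{(1+1/\kappa)^2+2\tau L}.
\]
The first factor lies in $[\kappa-3,\kappa]$. Since $2\tau L\ge\tau-2/\kappa^2$, the last denominator is at least $1+\tau$. Hence $j\le(\kappa\tau^2/12+\tau/2)/(1+\tau)$, and
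\[
2\int_0^1j\dd\tau\le\frac\kappa6\Big(\log2-\frac12\Big)+1-\log2\le0.0322\,\kappa+0.31 .
\]
At $\tau=1$ we have $0.08197<\ell(1)<0.08198$, and that denominator is at most $2.168$. So $j(M)\ge0.0378(\kappa-3)$. By~\eqref{K},
\begin{equation}\label{Kpos}
K(M)/M\ge0.0056\,\kappa-2.43>0 .
\end{equation}

\begin{thm}\label{thm:straight}
Let $\rho_2/\rho_1\ge500$ and $T>0$. Let $\Gamma$ consist of the $2N$ radii given by~\eqref{sectors} with $b=0$ and $\phi=\rho_1/(\rho_1+\rho_2)$. There are $G_0\in C_c^\infty(-\infty,0)$ and $N_0$ such that, for all $N\ge N_0$ and all admissible data, the solution of~\eqref{NS} satisfies
\begin{equation}\label{blowup}
\begin{gathered}
T_*\le T,\qquad\int_0^{T_*}\|\nabla v\|^2\dd t=\infty,\\
\sup_{t<T_*}\|v(t)\|_{H^1(\{r_0<r<1\})}<\infty\quad\text{for every }r_0\in(0,1).
\end{gathered}
\end{equation}
\end{thm}

\begin{proof}
We take $0\le G_0<M$ and specify it further below.

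\emph{The circulation stays bounded.} We claim that $|G|<M$ on $[0,T_*)$ for small $\ep$. Otherwise there are $\ep_n\to0$, first times $t_n$ and points $s_n$ with $|G_n(s_n,t_n)|=M$. Since $G_n(0,t)=0$, the estimates~\eqref{holder} and~\eqref{initial} give $s_n\le-c$ and $t_n\ge cr_n^2$. The limit in Theorem~\ref{thm:limit} satisfies $|G_\infty|\le M=|G_\infty(0,0)|$. By the strong maximum principle, $G_\infty\equiv\pm M$. Then~\eqref{flux} gives $K(\pm M)=0$, which contradicts~\eqref{Kpos}.

\emph{The solution cannot reach time $T$.} Let $\chi=\vartheta^4$, where $\vartheta$ is smooth, equals $1$ for $s\le-2$ and vanishes for $s\ge-1$. For a function $G$ that satisfies $|G|\le M$ and~\eqref{flux}, put
\[
I[G]=\int\bar\rho e^{2s}(M-G)\chi\dd s\ge0 .
\]
We have $|\chi_s|+|\chi_{ss}|\le C\sqrt\chi$, and these derivatives are supported in $[-2,-1]$. By the Cauchy-Schwarz inequality,
\[
\frac{\mathrm dI}{\mathrm dt}=-K(M)+\int\big[(M-G)\chi_{ss}+(K(G)-K(M))\chi_s\big]\dd s\le-K(M)+C_0\sqrt I,
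\]
where $C_0$ does not depend on $G_0$. Choose $G_0$ close to $M$ on a long interval $[-l,-1]$, so that
\[
C_0\sqrt{I[G_0]}<K(M)/2,\qquad I[G_0]<TK(M)/2 .
\]
Suppose that $T_*>T$ along a sequence $\ep_n\to0$. Apply Theorem~\ref{thm:limit} with $s_n=0$ and $t_n=T$. By~\eqref{holder} and~\eqref{initial}, the limit has initial value $G_0$. So $I[G_\infty]$ decreases at a rate of at least $K(M)/2$ for a time $T$ and becomes negative, which is impossible.

Hence $T_*\le T$ for small $\ep$. The remaining assertions follow from~\eqref{diss} and~\eqref{local}.
\end{proof}

\subsubsection{Example 2: Two-phase flow with arbitrary densities}
For general densities we use the source $S$ instead of the drift. We choose the interface so that, on average, $S$ amplifies weak circulation and damps strong circulation. The next lemma provides the change of sign.

\begin{lemma}\label{lem:sign}
For any $\rho_1<\rho_2$ there are $\phi_0\in(0,1)$, $0<G_1<M_0$ and $c>0$ such that
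\[
H_\phi(\phi_0,G)\ge cG^4\quad\text{for }|G|\le G_1,\qquad H_\phi(\phi_0,M_0)<0 .
\]
\end{lemma}

\begin{proof}
By~\eqref{jH}, $H/G^4$ is smooth and equals $a^2\bar\rho/12$ at $G=0$. Also
\[
\lim_{G\to\infty}\frac H{G^2}=(\rho_2-\rho_1)^2\,\frac{\phi_1\phi_2}{\hat\rho}=\frac{(\rho_2-\rho_1)^2}{\rho_1/\phi_1+\rho_2/\phi_2}.
\]
This limit has a unique maximum, at $\phi_*=\sqrt{\rho_1}/(\sqrt{\rho_1}+\sqrt{\rho_2})<1/2$. At that point $\hat\rho<\bar\rho$ and $\partial_\phi\log(\phi_1\phi_2)=(\rho_2-\rho_1)/\hat\rho$. Therefore
\[
\partial_\phi\log(a^2\bar\rho)=(\rho_2-\rho_1)(2/\hat\rho-1/\bar\rho)>0\quad\text{at }\phi_*.
\]
Choose $\phi^*>\phi_*$ so that $\partial_\phi(a^2\bar\rho)>0$ on $[\phi_*,\phi^*]$. For large $M_0$ we have $H(\phi^*,M_0)<H(\phi_*,M_0)$. The mean value theorem gives $\phi_0\in(\phi_*,\phi^*)$ with $H_\phi(\phi_0,M_0)<0$. The first inequality then holds for small $G_1$.
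\end{proof}

Write $H_0=H(\phi_0,\cdot)$ and $H_1=H_\phi(\phi_0,\cdot)$, and let $M=M_0+1$. For a large number $\Lambda$, which will be fixed before $N$, set
\begin{equation}\label{wavy}
\phi(s)=\phi_0+\Lambda^{-1}\cos(\Lambda^3s),\qquad b(s)=-\Lambda\sin(\Lambda^3s).
\end{equation}
For $|G|\le M$ we have $|k-2|+\bar\rho\le C_1$ with $C_1$ independent of $\Lambda$. Since $H=O(G^4)$ and $\cW^0_\phi=O(G^2)$, \eqref{kS} gives
\[
S=\Lambda^4\cos(\Lambda^3s)H_0(G)+\Lambda^3\cos^2(\Lambda^3s)H_1(G)+O(\Lambda^2|G|^3).
\]

A corrector removes the oscillating part of $S$. Let $B(s,t)$ be independent of $\Lambda$, with $|B|\le M_0$ and with all derivatives $\partial_s^i(e^{2s}\partial_t)^lB$ bounded. Put
\[
B^\sharp=B+\Lambda^{-2}\cos(\Lambda^3s)H_0(B)+\tfrac18\Lambda^{-3}\cos(2\Lambda^3s)H_1(B).
\]
Then $B^\sharp=B+O(\Lambda^{-2}B^4)$, $B^\sharp_s=B_s+O(\Lambda|B|^3)$, $e^{2s}B^\sharp_t=e^{2s}B_t+O(\Lambda^{-2})$, and
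\[
B^\sharp_{ss}=B_{ss}-\Lambda^4\cos(\Lambda^3s)H_0(B)-\tfrac12\Lambda^3\cos(2\Lambda^3s)H_1(B)+O(\Lambda|B|^3+\Lambda^{-2}).
\]
It follows that
\begin{equation}\label{barrier}
\cN[B^\sharp]=B_{ss}+(k(s,B^\sharp)-2)B_s-\bar\rho e^{2s}B_t+\tfrac12\Lambda^3H_1(B)+O(\Lambda^2|B|^3+\Lambda^{-2}).
\end{equation}
For the constant function $M_0$, Lemma~\ref{lem:sign} gives $\cN[M_0^\sharp]\le-1$ when $\Lambda$ is large.

We next construct a lower barrier that reaches the center at a given time $T\le e^{-2}$. Choose a smooth nondecreasing function $\beta$ that equals $-G_1$ on $(-\infty,-1]$ and $G_1$ on $[0,\infty)$. We require that $\beta$ has exactly one zero and that $\beta''>C_1\beta'$ there. For $s\le0$ and $0\le t<T$ put
\begin{equation}\label{front}
B(s,t)=\begin{cases}\beta\big(s-\tfrac12\log(T-t)\big),&s\le-1,\\ \beta(-1-s),&-1\le s\le0.\end{cases}
\end{equation}
This function is smooth. Wherever $B_t\ne0$ we have $e^{2s}\le T-t$. Hence $B$ has the required derivative bounds, and $0\le e^{2s}B_t\le\beta'/2$.

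By Young's inequality, $\Lambda^2|B|^3\le\gamma\Lambda^3B^4+C_\gamma\Lambda^{-1}$ for every $\gamma>0$. So~\eqref{barrier} and Lemma~\ref{lem:sign} give
\[
\cN[B^\sharp]\ge\beta''-C_1\beta'+c\Lambda^3\beta^4-C\Lambda^{-1},
\]
with $\beta$ evaluated as in~\eqref{front}. Near the zero of $\beta$, the quantity $\beta''-C_1\beta'$ has a positive lower bound. Elsewhere the term $c\Lambda^3\beta^4$ dominates. Thus $\cN[B^\sharp]\ge c_0>0$ for large $\Lambda$.

\begin{thm}\label{thm:all}
Let $0<\rho_1<\rho_2$ and $T>0$ be arbitrary. There are smooth periodic functions $b$ and $\phi$, a function $G_0\in C_c^\infty(-\infty,0)$ and an integer $N_0$ with the following property. For all $N\ge N_0$ and all admissible data, the solution of~\eqref{NS} with the interface~\eqref{sectors} satisfies~\eqref{blowup}. In particular, an unforced solution with smooth, compactly supported initial velocity blows up in finite time.
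\end{thm}

\begin{proof}
We may assume $T\le e^{-2}$. The function $B(\cdot,0)$ is at most $G_1$, and it equals $-G_1$ at $s=0$ and near $s=-\infty$. We can therefore choose $G_0\in C_c^\infty(-\infty,0)$ with $B(\cdot,0)+2c\le G_0\le M_0-2c$ for some $c>0$. Fix $\Lambda$ in~\eqref{wavy} so large that both barrier inequalities hold and both correctors are smaller than $\min(c,G_1/2,1)$.

We claim that, for small $\ep$,
\begin{equation}\label{trapped}
B^\sharp<G<M_0^\sharp\qquad\text{for }s\le0,\ 0\le t<\min(T,T_*).
\end{equation}
By~\eqref{initial} this holds at $t=0$ with a fixed margin. It also holds with a fixed margin at $s=0$ and as $s\to-\infty$, where $G$ vanishes. If the claim fails along $\ep_n\to0$, there are thus first times $t_n$ at which $G_n$ touches a barrier, at points $s_n$. Up to time $t_n$ we have $|G_n|\le M$. The estimate~\eqref{holder} and the derivative bounds for the barriers give $s_n\le-c$ and $t_n\ge cr_n^2$, with a new $c>0$.

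Apply Theorem~\ref{thm:limit}. Along a further subsequence the same barrier is touched for every $n$, and its rescalings converge in $C^2_{\rm loc}$ to a function $B_\infty$. For the lower barrier, $G_\infty-B_\infty$ is nonnegative for $t\le0$ and vanishes at $(0,0)$. At that point its $s$-derivative is zero, its second $s$-derivative is nonnegative, and its time derivative is nonpositive. With the translated coefficients, this gives
\[
0=\cN[G_\infty]\ge\cN[B_\infty]\ge c_0,
\]
a contradiction. For the upper barrier we obtain $0\le-1$ in the same way. This proves~\eqref{trapped}.

Suppose now that $T_*>T$. Letting $t\uparrow T$ in~\eqref{trapped} gives $G(s,T)\ge G_1/2$ for all $s\le-1$. But $G(s,T)\to0$ as $s\to-\infty$. Hence $T_*\le T$, and~\eqref{diss} and~\eqref{local} give the rest of~\eqref{blowup}.
\end{proof}

\begin{remark}
The disc is used only to preserve the symmetry. By~\eqref{local}, $\partial_tv$ and $\nabla^2v$, and hence $\nabla p$, are square integrable on $\{1/4<r<1/2\}\times(0,T_*)$. Cutting off the stream function and the pressure in this annulus produces blow-up in any domain that contains the closed unit disc, with $\Omega_1$ immersed. This includes the convex polygons of~\cite{ZHS}. The price is a square integrable force supported in the annulus.
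\end{remark}

\subsubsection{Example 3: The FSI problem}
Let $d\in\{2,3\}$ and $0<r_1<r_2$. Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain containing $\{|x|\le r_2\}$, and put
\[
\Omega_f=\{r_1<|x|<r_2\},\qquad\Omega_s=\Omega\setminus\overline{\Omega_f}.
\]
So the fluid lies between an elastic core and an elastic wall. As in~\cite{LH}, the field $v_f=\Phi(t)r^{1-d}e_r$ solves the Navier-Stokes equations with a radial pressure. Its traction on spheres is normal. The radial stress at $r_2$ minus that at $r_1$ equals
\begin{equation}\label{stressdiff}
\rho_f\Phi'\int_{r_1}^{r_2}r^{1-d}\dd r-\frac{\rho_f}2\big(r_1^{2-2d}-r_2^{2-2d}\big)\Phi^2+2\mu_f(d-1)\big(r_1^{-d}-r_2^{-d}\big)\Phi .
\end{equation}

In the structure take $u_s=g(r,t)e_r$, starting from rest, with $g_t=\Phi r^{1-d}$ at $r=r_1$ and $r=r_2$. Put $c_s^2=(2\mu_s+\lambda_s)/\rho_s$ and $\psi=\nabla\cdot u_s$. The elasticity equation becomes
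\[
(\partial_t\mp c_s\partial_r)(g_t\pm c_s\psi)=\pm c_s(d-1)g_t/r .
\]
Fix $t_0>0$ so small that the waves reach neither $r=r_1/2$ nor $\partial\Omega$ by time $t_0$. For $t\le t_0$, integration along characteristics and Gr\"onwall's inequality bound $g$, $g_t$ and $\psi$ by $C\max_{[0,t]}|\Phi|$. The same bound then holds for the elastic stress.

The additive constant in the pressure matches the tractions at $r_1$. By~\eqref{stressdiff}, they also match at $r_2$ exactly when
\begin{equation}\label{riccati}
\Phi'=\alpha\Phi^2+\mathcal T\Phi .
\end{equation}
Here $\alpha>0$, and $\mathcal T$ is a linear operator on continuous functions that vanish for $t\le0$. It commutes with time delays, and $|\mathcal T\Phi(t)|\le C_2\max_{[0,t]}|\Phi|$ for $t\le t_0$.

\begin{thm}\label{thm:fsi}
In this geometry, for all positive material constants and every $T>0$, the unforced problem~\eqref{fsi} has a solution on an interval $[0,T_*)$, $0<T_*\le T$, that is smooth in the closure of each subdomain and satisfies $\|v_f(t)\|_{L^2(\Omega_f)}\to\infty$ as $t\uparrow T_*$. No solution with the same initial data has $v_f,u_s\in W^{2,\infty}$ and $p_f\in W^{1,\infty}$ in space-time on $[0,T]$.
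\end{thm}

\begin{proof}
To obtain compatible initial data, we start the flow from rest. Let $\chi$ increase smoothly from $0$ to $1$ on $[\tau,2\tau]$, and solve
\[
\Phi'=A\chi'+\alpha\Phi^2+\mathcal T\Phi,\qquad\Phi(0)=0,
\]
by Picard iteration. The solution vanishes on $[0,\tau]$ and continues on $[0,t_0]$ as long as it is bounded. Since $\mathcal T$ is bounded and commutes with delays, it commutes with differentiation on such functions. Hence $\Phi$ is smooth.

Fix $A\ge6C_2/\alpha$ with $3/(\alpha A)<\min(T,t_0/2)$. As $\tau\to0$, $\Phi-A\chi\to0$ uniformly on $[0,2\tau]$. Choose $\tau<t_0/4$ so that $\Phi(2\tau)\ge2A/3$ and $\max_{[0,2\tau]}|\Phi|\le2\Phi(2\tau)$. For $t\ge2\tau$ equation~\eqref{riccati} holds. As long as $\Phi$ has been nondecreasing since time $2\tau$,
\[
\Phi'\ge\alpha\Phi^2-2C_2\Phi\ge\alpha\Phi^2/2 .
\]
So $\Phi$ keeps increasing and becomes infinite by time $2\tau+3/(\alpha A)<t_0$. Taking $2\tau$ as the initial time gives the required solution.

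Finally, apply the energy identity to the difference of two solutions in the stated class, on a compact subinterval of $[0,T_*)$. The interface tractions cancel. If $w$ is the difference of the fluid velocities, the convective terms are bounded by $C\|w\|_{L^2}\|w\|_{H^1}$. Korn's and Gr\"onwall's inequalities give uniqueness, and the last assertion follows.
\end{proof}

\section{Consequences for the DNN/meshfree method}\label{sec:dnn}
Let $\mathcal R$ be one of the continuous least-squares functionals of~\cite[Section 3.3]{ZHS} on $[0,T]$, with positive weights. It contains the squared $L^2$ residuals of the equations and of the interface, boundary and initial conditions. The error constants in~\cite{ZHS} depend on the $C^2$ norms of the fluid velocity and displacement networks, and on the $C^1$ norms of the other networks. We call a family of networks \emph{bounded} if these norms are uniformly bounded.

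\begin{cor}
Take the data of Theorem~\ref{thm:straight} or~\ref{thm:all} with $v^1=0$ and $f=0$.
\begin{enumerate}
\item[(a)] The infimum of $\mathcal R$ over any bounded family of networks is positive, whatever their widths and depths. The same holds for the data of Theorem~\ref{thm:fsi}.
\item[(b)] Every symmetric pair $(\tilde v,\tilde p)$ in the strong class on $[0,T]$ with $\nabla\cdot\tilde v=0$ satisfies, with no restriction on its norms,
\[
\big\|\rho(\partial_t\tilde v+\tilde v\cdot\nabla\tilde v)-\Delta\tilde v+\nabla\tilde p\big\|^2_{L^2(\Omega\times(0,T))}+\|\tilde v(0)-v^0\|^2_{H^1}>1 .
\]
\item[(c)] Let $\Gamma_n$ be smooth interfaces whose densities converge to $\rho$ almost everywhere. If the corresponding strong solutions $v_n$ with initial velocity $v^0$ exist on $[0,T]$, then $\int_0^T\|\nabla v_n\|^2\dd t\to\infty$.
\end{enumerate}
\end{cor}

\begin{proof}
(a) A bounded sequence with $\mathcal R\to0$ has a weak-$*$ convergent subsequence. By the Arzel\`a-Ascoli theorem, the velocities and stresses converge locally uniformly up to the smooth parts of the interface and boundary. The limit is therefore a solution on $[0,T]$ of class $W^{2,\infty}$, with pressure in $W^{1,\infty}$, in each subdomain. The theorems exclude this.

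(b) Otherwise $(\tilde v,\tilde p)$ is a strong solution on $[0,T]$ for admissible data, so that $T_*>T$.

(c) If the integrals are bounded along a subsequence, then~\eqref{criterion} bounds $v_n$ in the strong class. A weak limit is a strong solution of~\eqref{NS} on $[0,T]$, which is again impossible.
\end{proof}

By part (c), rounding off the junction does not give a bound on the solution in terms of the data and the material constants alone.

\section{Conclusions}\label{sec:conclusions}
Both stationary-interface models of~\cite{ZHS} develop singularities in two dimensions from smooth initial velocities and without forcing. For two fluids of equal viscosity any density jump is enough, although the problem with a transported interface is globally well posed. The existence hypothesis in the error analysis is therefore a real restriction, and a loss that does not tend to zero may reflect the model rather than the optimizer. The source of energy responsible for the blow-up disappears if the dynamic condition is replaced by
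\[
\sigma_1n-\sigma_2n=\tfrac12(\rho_1-\rho_2)(v\cdot n)v,
\]
the two-fluid analogue of the correction in~\cite{Lions}. Our results show that this term cannot simply be omitted in a global theory.

The two-fluid theorems require equal viscosities and an interface with a junction point. We have not proved blow-up for two fluids separated by a smooth interface, nor for unequal viscosities, nor its stability under perturbations that break the symmetry. The blow-up rate also remains to be determined.

\end{document}
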